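# The Limit Distribution in Multiple-Index Quasi-Likelihood Regression: A Correction with a Direct Proof

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Chiou & Müller (2004, theorem 3) state that the index vectors in a multiple-index quasi-likelihood model are estimated with the same limiting covariance whether or not the link and variance functions are known. We show that this statement is false, so it cannot be proved at full strength. We give a direct proof of a corrected theorem, covering any number of indices, an unknown variance function and orthogonality constraints. It requires an equidistributed, non-degenerate design, explicit bandwidth conditions and undersmoothing of nonlinear links. Under these conditions, and with non-vanishing link derivatives, the known-link covariance of a normalized index vector is correct exactly when there is one index and the conditional mean of the predictors is proportional to it. In that case our argument proves the published conclusion.

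Key words: backfitting, estimating equations, linearity condition, projection pursuit regression, quasi-likelihood, semi-parametric regression

## 1. Introduction

Index models reduce a multivariate regression to a few univariate smoothing problems, and inference for the index vectors must allow for this smoothing. Chiou & Müller (1998) estimated a single index by quasi-likelihood with unknown link and variance functions (QLUE). Chiou & Müller (2004), hereafter CM, extended the method to a sum of $M$ indices. Their main result, theorem 3, asserts that

$$
\sqrt n\{f(\tilde\beta_k)-f(\beta_k)\}\xrightarrow{\mathcal D}N(0,\,L_k\Sigma_k^{-1}L_k^T). \tag{1}
$$

Here $f(u)$ consists of the first $p-1$ coordinates of $u/\|u\|$, $L_k$ is its Jacobian at $\beta_k$, and $\Sigma_k$ is the information for $\beta_k$ when everything else is known. A parallel claim is made under orthogonality constraints.

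For one index, the literature gives a different covariance, in which the predictors are centred at their conditional mean given the index (Härdle, Hall & Ichimura, 1993; Carroll, Fan, Gijbels & Wand, 1997). The closest result is that of Cui, Härdle & Zhu (2011), who treat a centred estimating equation with known variance function by expanding the fitted link and its derivatives. Shao, Cook & Weisberg (2010) showed that a linearity condition on the predictors makes adaptation to the link possible.

We do not prove theorem 3 as stated, because it is false. One counterexample excludes every estimator. In a second, with a binary predictor, (1) gives variance 2 and the true limit has variance 4. Under the additional conditions of sections 2 and 3, we prove the correct limit law and determine when it reduces to (1).

The simplification is to keep the backfitted mean in the form $Hy$, for a single matrix $H$. One compactness argument shows that $H$ and $H^T$ are bounded and approach the same projection. The estimated weights then need only be consistent and Lipschitz, and no asymptotic bias or variance formula for a smoother is required. We use no result of CM or of their 1998 paper.

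Several ingredients are borrowed. Backfitting as a linear system is from Buja, Hastie & Tibshirani (1989) and Opsomer & Ruppert (1997). Compactness of pairwise conditional expectations is central to Mammen, Linton & Nielsen (1999), and our stability argument follows the pattern of Anselone (1971). Estimated weights are handled by equicontinuity, as in Andrews (1994), and roots are found as in Aitchison & Silvey (1958). The role of undersmoothing in backfitting is known; see Van Keilegom & Carroll (2007).

Section 2 gives the model and the first counterexample, and section 3 the estimates. The results and the second counterexample are in section 4. Section 5 contains concluding remarks, and the proofs are in the appendices.

## 2. The model

### 2.1. Model and assumptions

The responses are independent. The predictors $x_i\in\mathbb R^p$, $p\ge2$, are non-random and may depend on $n$. The model is

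$$
y_i=\mu_i+\varepsilon_i,\qquad \mu_i=\sum_{k=1}^M g_k(\eta_{ki}),\qquad \eta_{ki}=x_i^T\beta_k,\qquad \|\beta_k\|=1, \tag{2}
$$

with $E\varepsilon_i=0$ and $\operatorname{var}\varepsilon_i=\sigma^2(\mu_i)$.

CM assume smooth monotone links and a smooth variance function (M1), bounded moments (M2) and bounded predictors (M3). The index values must be the $(i-1)/(n-1)$ quantiles of a smooth positive density on a compact interval (M4), and the $\Sigma_k$ must be positive definite (M5). Their identifiability condition (M6) reduces to $\|\beta_1\|=1$ when $M=1$.

Let $b_0,b_1,b$ be the bandwidths for the links, their derivatives and the variance function. Call points $t_1,\dots,t_n$ of a fixed compact interval $\mathcal I$ *regular at scale $h$* if there is a $c>0$ such that, for large $n$ and all $s\in\mathcal I$:

- the window $\mathcal W(s)=\{i:|t_i-s|\le2h\}$ has $N(s)\ge cn^{2/3}$ elements;
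- each subinterval of $\mathcal I\cap[s-2h,s+2h]$ of length $h/20$ contains at least $cN(s)$ points.

Our assumptions are as follows.

**(A1)** The $g_k$ and $\sigma^2$ are twice continuously differentiable, the $g_k$ are strictly monotone, and $\inf\sigma^2>0$. Both $E\varepsilon_i^8$ and $\|x_i\|$ are uniformly bounded.

**(A2)** There is a bounded random vector $X$ such that each $\eta_k=X^T\beta_k$ has a density $\rho_k$ that is continuous and positive on its support, a compact interval $\mathcal I_k$ containing the $\eta_{ki}$. For every polynomial $\phi$, the function $E_k\phi(t)=E\{\phi(X)\mid\eta_k=t\}$ is continuous on $\mathcal I_k$, and

$$
\sup_t\Big|n^{-1}\sum_i\phi(x_i)1\{\eta_{ki}\le t\}-E\,\phi(X)1\{\eta_k\le t\}\Big|=O(n^{-1/3}).
$$

**(A3)** For $j\ne k$, the pair $(\eta_k,\eta_j)$ has a density $\rho_{kj}$ continuous on $\mathcal I_k\times\mathcal I_j$. Its probabilities and the corresponding design frequencies differ by $o(b_0^2)$, uniformly over rectangles with sides at most $2b_0$. A sum $\sum_k h_k(\eta_k)$ of continuous functions vanishes almost surely only if every $h_k$ is constant.

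**(A4)** The $\mu_i$ are regular at scale $b$.

Put $\mu(x)=\sum_k g_k(x^T\beta_k)$, $d_k(x)=g_k'(x^T\beta_k)x$ and $a_k=d_k/\sigma^2(\mu)$. Stack these vectors as $d$ and $a$, and take expectations at $x=X$. Let $\Pi$ be the $L^2$ projection, applied coordinatewise, onto the closed span of the functions $h_k(\eta_k)$. Define

$$
\Sigma_k=E\,a_kd_k^T,\qquad J=E\,(a-\Pi a)d^T,\qquad \Omega=E\,\sigma^2(\mu)(a-\Pi a)(a-\Pi a)^T. \tag{3}
$$

Let $\Sigma=\operatorname{diag}(\Sigma_k)$, $\Lambda=\operatorname{diag}(\beta_k\beta_k^T)$ and $\Gamma=J+\Sigma\Lambda$. Since $d_k^T\beta_k$ is a function of $\eta_k$,

$$
J\Lambda=0,\qquad \Gamma(I-\Lambda)=J. \tag{4}
$$

**(A5)** The $\Sigma_k$ are positive definite and $\Gamma$ is nonsingular.

Condition (A1) follows from (M1)–(M3) and CM's lower bound on $\sigma^2$. The other conditions go beyond those of CM. For $M=1$, (A3) is vacuous, and (A4) follows from (A2) and the bandwidth conditions below if $g_1'$ has no zero on $\mathcal I_1$.

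For $M\ge2$, a literal reading of (M4) puts all indices in the same order, so that on the design each is a function of the first. Condition (A3) excludes this. The discrepancy bounds in (A2) and (A3) hold almost surely for a random sample from the law of $X$, by Bernstein's inequality.

### 2.2. Identifiability

Some strengthening of (M1)–(M6) is unavoidable.

**Example 1.** Let $M=1$, $t_i=1+(i-1)/(n-1)$, $x_i=(t_i,t_i^2)^T$ and $y_i=t_i+\varepsilon_i$, with standard normal errors. Take *any* unit vector $\beta$ with positive entries. The map $\varphi(t)=(t,t^2)\beta$ is increasing on $[1,2]$. Let $g$ be its inverse, extended to a smooth increasing function with bounded derivatives.

Then $\mu_i=g(x_i^T\beta)$, and the $x_i^T\beta$ are the exact quantiles of the density $g'$ on $\varphi([1,2])$. The matrix

$$
\Sigma_1=\int_1^2\varphi'(t)^{-2}(t,t^2)^T(t,t^2)\,dt
$$

is positive definite. Thus (M1)–(M6) hold for every such $\beta$, while the law of the data does not depend on $\beta$. No estimator can satisfy (1) in all these models, whatever smoother or bandwidths it uses. Here $J=0$, so (A5) fails.

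## 3. Estimating the model components

### 3.1. Backfitting and the estimating equations

Fix trial vectors $\alpha=(\alpha_1,\dots,\alpha_M)$. Let $S_k^\alpha$ be the local linear smoother matrix for the points $x_i^T\alpha_k$, with bandwidth $b_0$. Model (2) leaves additive constants undetermined, and we fix them by centring all links except the first. Thus set $R_1=I$, $R_k=I-n^{-1}\mathbf 1\mathbf 1^T$ for $k\ge2$, and $\tilde S_k^\alpha=R_kS_k^\alpha$. The backfitting equations are

$$
\hat{\mathbf g}_k=\tilde S_k^\alpha z_k,\qquad z_k=y-\sum_{j\ne k}\hat{\mathbf g}_j,\qquad k=1,\dots,M. \tag{5}
$$

They can be written $(I+T^\alpha)\hat{\mathbf g}=\tilde S^\alpha y$. Here $\tilde S^\alpha$ stacks the $\tilde S_k^\alpha$, and block $(k,j)$ of $T^\alpha$ is $\tilde S_k^\alpha$ for $j\ne k$ and zero for $j=k$. We drop the superscript when $\alpha=\beta$. With $G=(I,\dots,I)$, put

$$
H=G(I+T)^{-1}\tilde S .
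$$

For $M=1$ this is just $S_1$.

Let $\hat g_k(\cdot)$ be the centred local linear curve whose fitted values are $\hat{\mathbf g}_k$, and let $\hat\mu=\sum_k\hat{\mathbf g}_k$. Let $\hat g_k^{(1)}$ be the slope of a local linear or quadratic fit to $(x_i^T\alpha_k,z_{ki})$ with bandwidth $b_1$. Let $\hat\sigma^2$ be the local linear fit to $(\hat\mu_i,(y_i-\hat\mu_i)^2)$ with bandwidth $b$, truncated below at a constant in $(0,\inf\sigma^2]$. The estimating functions are

$$
U_k(\theta_k;\alpha)=\sum_i\frac{y_i-\hat m_{ki}}{\hat\sigma^2(\hat m_{ki})}\,\hat g_k^{(1)}(x_i^T\theta_k)\,x_i,\qquad
\hat m_{ki}=\hat g_k(x_i^T\theta_k)+\sum_{j\ne k}\hat g_j(x_i^T\alpha_j). \tag{6}
$$

This is CM's equation (7), with the variance evaluated at the total fitted mean as in their corollary 1. A *QLUE* is a fixed point of the iteration, that is, a vector $\tilde\beta$ with $U_k(\tilde\beta_k;\hat\beta)=0$ for all $k$, where $\hat\beta_k=\tilde\beta_k/\|\tilde\beta_k\|$.

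Write $\lambda=n^{-1/3}(\log n)^{1/2}$. Our smoothing conditions are:

**(K)** The kernel $K$ is a symmetric density, twice continuously differentiable on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere. The bandwidths are non-random and tend to zero, with $\lambda=o(b_0)$, $\lambda=O(b_1^2)$ and $\lambda=O(b^2)$. Either $nb_0^4\to0$ or all links are linear.

For instance, $b_0=n^{-3/10}$ and $b_1=b=n^{-1/7}$ qualify. CM refer to their 1998 paper for smoothing conditions, and we have not checked (K) against that list. Example 1 does not depend on it.

### 3.2. Constrained estimation

Suppose $M\ge2$ and the $\beta_k$ are orthogonal. As in CM's theorem, let $F_k$ be the fixed matrix with columns $\beta_j$, $j\ne k$, and use the projection of Heyde & Morton (1993):

$$
P_k=F_k(F_k^T\Sigma_k^{-1}F_k)^{-1}F_k^T\Sigma_k^{-1},\qquad \tilde\beta_k^*=(I-\hat P_k)^T\tilde\beta_k .
$$

Here $\hat P_k$ is $P_k$ with $\Sigma_k$ replaced by

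$$
\hat\Sigma_k=n^{-1}\sum_i\hat g_k^{(1)}(x_i^T\hat\beta_k)^2x_ix_i^T/\hat\sigma^2(\hat\mu_i).
$$

CM's claim for $\tilde\beta_k^*$, in the form given by their corollary 1, is (1) with $L_k$ replaced by $L_k^*=L_k(I-P_k)^T$.

## 4. Asymptotic properties

Let $A_k$ and $D_k$ be the $n\times p$ matrices with rows $a_k(x_i)^T$ and $d_k(x_i)^T$. Let $Z_n$ have blocks $Z_{nk}=n^{-1/2}A_k^T(I-H)\varepsilon$, and let $J_{kj}$ be the blocks of $J$.

**Theorem 1**

*Assume (A1)–(A4) and (K), and fix $B<\infty$. With probability tending to one, the $U_k$ are well defined and continuous on the set $\|\theta-\beta\|,\|\alpha-\beta\|\le Bn^{-1/2}$. Uniformly on this set,*

$$
n^{-1/2}U_k(\theta_k;\alpha)=Z_{nk}-\sum_jJ_{kj}\sqrt n(\alpha_j-\beta_j)-\Sigma_k\sqrt n(\theta_k-\alpha_k)+o_p(1). \tag{7}
$$

*Moreover, $Z_n\xrightarrow{\mathcal D}N(0,\Omega)$.*

With known links the leading term would be $n^{-1/2}A_k^T\varepsilon$. CM's proof takes the known-link limit from their 1998 paper, one index at a time. This omits the term $n^{-1/2}A_k^TH\varepsilon$, which is of the same order, and also the coupling between indices. The corrected result is the following.

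**Theorem 2**

*Assume (A1)–(A5) and (K). There is a $\sqrt n$-consistent sequence that is a QLUE with probability tending to one. Every such sequence satisfies*

$$
\sqrt n(\tilde\beta-\beta)=\Gamma^{-1}Z_n+o_p(1)\xrightarrow{\mathcal D}N(0,\Xi),\qquad \Xi=\Gamma^{-1}\Omega\,\Gamma^{-T}. \tag{8}
$$

*Hence $\sqrt n\{f(\tilde\beta_k)-f(\beta_k)\}\xrightarrow{\mathcal D}N(0,L_k\Xi_{kk}L_k^T)$. In the setting of section 3.2,*

$$
\sqrt n\{f(\tilde\beta_k^*)-f(\beta_k)\}\xrightarrow{\mathcal D}N(0,L_k^*\Xi_{kk}L_k^{*T}).
$$

If $M=1$ or $\sigma^2$ is constant, then $\Omega=J$, and (4) gives $\Xi=J^+$, the Moore–Penrose inverse. For $M=1$ we have $J=E\{(g_1'^2/\sigma^2)\operatorname{cov}(X\mid\eta_1)\}$, the familiar single-index expression.

Both $L_k$ and $L_k^*$ annihilate $\beta_k$, so the next result applies to both of CM's claims.

**Corollary 1**

*In addition to the assumptions of theorem 2, let $g_j'(\eta_j)\ne0$ almost surely for all $j$. If $L\ne0$ is a matrix with $L\beta_k=0$, then the excess covariance $L(\Xi_{kk}-\Sigma_k^{-1})L^T$ is non-negative definite.*

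*(a) If $M\ge2$, the excess is not zero.*

*(b) Let $M=1$. If*

$$
E(X\mid\eta_1)=v\,\eta_1\quad\text{for a constant vector }v, \tag{9}
$$

*then $\Gamma$ is automatically nonsingular, the excess is zero, and (1) holds. Conversely, if the excess is zero for some $L$ of rank $p-1$, then (9) holds.*

The full normalized vector $\hat\beta_k$ corresponds to $L=I-\beta_k\beta_k^T$, which has rank $p-1$. So does $L_k$ when the last coordinate of $\beta_k$ is non-zero.

CM assert only the existence of a suitable root, and their proof works with $\sqrt n$-consistent ones. The next example shows that no choice among those roots restores (1), even when the model is identifiable.

**Example 2.** Let $M=1$, $t_i=-1+2(i-1)/(n-1)$, $x_i=(i\bmod2,\ t_i)^T$, $\beta_1=(0,1)^T$ and $g_1(t)=t$, with standard normal errors. Conditions (M1)–(M6) hold. So do (A1)–(A5), with $X$ having independent Bernoulli$(1/2)$ and uniform coordinates. We find

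$$
\Sigma_1=\operatorname{diag}(\tfrac12,\tfrac13),\qquad J=\Omega=\operatorname{diag}(\tfrac14,0),\qquad \Gamma=\operatorname{diag}(\tfrac14,\tfrac13),\qquad L_1=(1,0).
$$

Under (K), with no undersmoothing needed, every $\sqrt n$-consistent QLUE satisfies $\sqrt n f(\tilde\beta_1)\xrightarrow{\mathcal D}N(0,4)$. Formula (1) gives $N(0,2)$.

The reason is elementary. The first coefficient is a difference between two group levels, and (1) treats the baseline level as known. Smoothing once at the true index and then solving (6) does not give (1) either: by (7) with $\alpha=\beta$, the variance is then 1.

## 5. Concluding remarks

Under our conditions, estimating the variance function has no first-order effect, while estimating the links generally does. With several indices, standard errors based on (1) are asymptotically too small in the sense of corollary 1(a).

The results concern fixed points of the estimation scheme with non-random bandwidths. We have not treated convergence of the iteration, data-driven bandwidths or estimated constraint matrices $F_k$.

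## Appendix A. Auxiliary results

Constants $c,C$ do not depend on $n$. The norm $\|\cdot\|_\infty$ is the maximum norm for vectors and the largest absolute row sum for matrices. Order symbols refer to this norm. They are uniform in the evaluation point and in the $(\theta,\alpha)$ of theorem 1. A function of $x$ is identified with its vector of values on the design.

By (A2) and polynomial approximation, the design converges weakly to the law of $X$, and $E_k\phi$ is continuous for every continuous $\phi$. The $\eta_{ki}$ are regular at the scales $h=b_0,b_1$, with $N(s)$ of exact order $nh$.

**Lemma 1**

*Let $t_1,\dots,t_n\in\mathcal I$ be regular at scale $h\to0$. Let $\|t^*-t\|_\infty\le h/100$, and let $s$ be within $h/100$ of $\mathcal I$, with the window of its nearest point in $\mathcal I$. For $\nu=0,1$, write the local linear or quadratic estimate of a $\nu$th derivative from data $(t_i^*,z_i)$ as $\hat m^{(\nu)}(s)=h^{-\nu}\sum_iw_i(s,t^*)z_i$.*

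*(i) The weights vanish outside $\mathcal W(s)$. Their derivatives of order $r=0,1,2$ in $(s,t^*)$, along directions of unit maximum norm, are bounded by $C/\{N(s)h^r\}$.*

*(ii) Let $z_i=m(t_i^*)+e_i$ with $m$ twice continuously differentiable, and let $\ell_s$ be the tangent to $m$ at $s$. For $r=0,1$,*

$$
\partial_s^r\hat m^{(\nu)}(s)=\ell_s^{(\nu+r)}(s)+O(h^{2-\nu-r})+h^{-\nu-r}\sum_i(h^r\partial_s^rw_i)\,e_i . \tag{10}
$$

*The $O$ term is absent if $m$ is linear.*

*Proof.* Put $\tau_i=(t_i^*-s)/h$, and let $\pi(\tau)$ be $(1,\tau)^T$ or $(1,\tau,\tau^2)^T$. Then $w_i$ is a coordinate of $Q^{-1}K(\tau_i)\pi(\tau_i)$, where $Q=\sum_iK(\tau_i)\pi(\tau_i)\pi(\tau_i)^T$.

Regularity provides three groups of at least $cN(s)$ points with $|\tau_i|\le3/4$, separated from one another by at least $1/10$ on the $\tau$ scale. By Lagrange interpolation, a polynomial of degree at most two with unit coefficient vector is bounded away from zero on one of the groups. Hence $Q^{-1}=O(1/N(s))$. The $r$th derivatives of $Q$ are $O(N(s)h^{-r})$, and (i) follows.

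For a fixed linear function $\ell$, we have $h^{-\nu}\sum_iw_i\ell(t_i^*)=\ell^{(\nu)}(s)$ identically in $s$. Differentiate this $r$ times and then take $\ell=\ell_s$. Since $m-\ell_s=O(h^2)$ on the window, (ii) follows. ∎

**Lemma 2**

*Let the $\xi_i$ be independent and centred, with bounded fourth moments. Let $\mathcal V$ be a non-random set of vectors with $\|v\|_1\le C$ and $\|v\|_\infty\le Cn^{-2/3}$. Suppose it contains an $n^{-1}$-net in $\|\cdot\|_1$ with at most $n^C$ points. Then $\sup_{v\in\mathcal V}|v^T\xi|=O_p(\lambda)$.*

*Proof.* With probability tending to one, $\max_i|\xi_i|\le n^{0.3}$. Truncation at this level shifts the means by $O(n^{-0.9})$, and passing to the net costs $O(n^{-0.7})$. We have $\|v\|_2^2\le Cn^{-2/3}$ and $n^{0.3}\lambda\to0$. So for fixed $u$ and large $n$, Bernstein's inequality bounds the probability that a centred truncated sum exceeds $u\lambda$ in modulus by $2n^{-cu^2}$. Take $u$ large and sum over the net. ∎

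By lemma 1(i), lemma 2 applies to the weights $w$, and to $h$ times their first derivatives in $s$ or $\alpha_k$, whenever $t^*$ is non-random or equals $(x_i^T\alpha_k)_i$. It also applies to the at most $n^2$ vectors that average over a window. Taking $\xi_i=\varepsilon_i^2-\sigma^2(\mu_i)$ gives

$$
\sup_sN(s)^{-1}\sum_{i\in\mathcal W(s)}(1+\varepsilon_i^2)=O_p(1). \tag{11}
$$

**Lemma 3**

*For large $n$, the matrix $I+T$ is invertible, and $\|(I+T)^{-1}\|_\infty$, $\|H\|_\infty$ and $\|H^T\|_\infty$ are bounded. For continuous $\phi$, the projection $\Pi\phi$ has a continuous version. Both $H\phi-\Pi\phi$ and $H^T\phi-\Pi\phi$ tend to zero in mean square over the design.*

*Proof. Local sums.* Call $\omega$ a weight function at $t$ if it vanishes outside $[t-b_0,t+b_0]$ and has supremum and total variation $O(1/(nb_0))$. Put $\bar\omega=\sum_i\omega(\eta_{ki})$. For a polynomial $\phi$, integration by parts in (A2) gives

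$$
\sum_i\omega(\eta_{ki})\phi(x_i)=n\int\omega\,(E_k\phi)\,\rho_k+O(n^{-1/3}/b_0)=\bar\omega\,E_k\phi(t)+o(1).
$$

The second equality uses continuity of $E_k\phi$ and the case $\phi=1$. It extends to continuous $\phi$ by uniform approximation.

Now let $\omega^*$ be a weight function at $t^*$ for index $j\ne k$, and put $q_{kj}=\rho_{kj}/(\rho_k\rho_j)$. Integration by parts in both variables, using (A3), gives

$$
n\sum_i\omega(\eta_{ki})\omega^*(\eta_{ji})=q_{kj}(t,t^*)\,\bar\omega\,\bar\omega^*+o(1).
$$

By lemma 1, row $i$ of $S_k$ is given by a weight function at $\eta_{ki}$ with sum 1. Column $l$ is given by a weight function at $\eta_{kl}$, with a bounded sum $\kappa_{kl}$. Thus $\|S_k\|_\infty$ and $\|S_k^T\|_\infty$ are bounded, and

$$
(S_k\phi)_i=E_k\phi(\eta_{ki})+o(1),\qquad (S_k^T\phi)_l=\kappa_{kl}E_k\phi(\eta_{kl})+o(1). \tag{12}
$$

At distance at least $b_0$ from the ends of $\mathcal I_k$, symmetry of $K$ gives $Q/(nb_0)=\rho_k(s)\operatorname{diag}(1,\int\tau^2K)+o(1)$. There the weights are $\{K(\tau_l)+o(1)\}/\{nb_0\rho_k(s)\}$. Hence $\kappa_{kl}\to1$ uniformly outside boundary strips of width $2b_0$, and therefore in mean square.

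For $j\ne k$, the two-variable formula gives $n(S_kS_j)_{il}=q_{kj}(\eta_{ki},\eta_{jl})\kappa_{jl}+o(1)$. At least one of $R_k,R_j$ is a centring. Since $S_k\mathbf 1=\mathbf 1$ and $\int q_{kj}(s,t)\rho_k(s)\,ds=1$, we obtain

$$
n(\tilde S_k\tilde S_j)_{il}=\{q_{kj}(\eta_{ki},\eta_{jl})-1\}\kappa_{jl}+o(1). \tag{13}
$$

*Stability.* Let $v=(v_1,\dots,v_M)$ be a bounded sequence with $(I+T)v=\tilde S\phi+o(1)$. Substituting this relation into itself gives

$$
v=\tilde S\phi-T\tilde S\phi+T^2v+o(1).
$$

The $k$th blocks of the second and third terms are sums of products $\tilde S_k\tilde S_j$, $j\ne k$, applied to bounded vectors. By (12) and (13), $v_k$ is therefore within $o(1)$ of a function of $\eta_{ki}$ from a bounded equicontinuous family. By the Arzelà–Ascoli theorem, along a subsequence $v_{ki}=h_k(\eta_{ki})+o(1)$ with $h_k$ continuous. The centring gives $Eh_k=0$ for $k\ge2$.

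Put $h=\sum_kh_k$ and pass to the limit in the equation for $v$, using (12). Each $E_k(\phi-h)$ is constant, and the constant is zero for $k=1$. All these constants equal $E(\phi-h)$, so all vanish. Thus $h=\Pi\phi$.

For $\phi=0$, condition (A3) forces every $h_k$ to be zero. So no subsequence can have $\|v\|_\infty=1$ and $(I+T)v\to0$, which proves the bound on $(I+T)^{-1}$. Taking $v=(I+T)^{-1}\tilde S\phi$ now proves the assertions about $\Pi\phi$ and $H\phi$.

*The transpose.* Write

$$
H=\sum_k\tilde S_k-G(I+T)^{-1}T\tilde S .
$$

By (13), $T\tilde S$ has entries $O(1/n)$, and by stability so does the whole last term. This bounds $\|H\|_\infty$ and $\|H^T\|_\infty$. Further,

$$
H^T\phi=\sum_k\tilde S_k^T\phi-\sum_k\sum_{j\ne k}(\tilde S_k\tilde S_j)^Tu_k,\qquad u=(I+T)^{-T}G^T\phi,\qquad \|u\|_1\le Cn .
$$

By (12), (13) and the convergence of the $\kappa_{jl}$, this vector is within $o(1)$ in mean square of a member of a bounded equicontinuous family of functions of $x$. Any subsequential limit $\chi$ satisfies, for every continuous $\phi^*$,

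$$
E\chi\phi^*=\lim n^{-1}\phi^TH\phi^*=E\,\phi\,\Pi\phi^*=E\,(\Pi\phi)\phi^* .
$$

Hence $\chi=\Pi\phi$. ∎

## Appendix B. Proof of theorems

*Proof of theorem 1.*

*Step 1: the residuals.* Lemmas 1 and 2, with the mean value theorem in $\alpha$, give

$$
\|S_k^\alpha-S_k\|_\infty=O(n^{-1/2}/b_0),\qquad S_k^\alpha\varepsilon=O_p(\lambda),\qquad (S_k^\alpha-S_k)\varepsilon=O_p(n^{-1/2}\lambda/b_0). \tag{14}
$$

In particular, $I+T^\alpha$ has a bounded inverse, by lemma 3 and a Neumann series.

Let $\gamma_k$ be the vector $(g_k(x_i^T\alpha_k))_i$ plus a constant. Choose these constants to sum to zero and to centre $\gamma_k$ for $k\ge2$. Put $\delta_k=\hat{\mathbf g}_k-\gamma_k$ and

$$
\Delta=\sum_k\gamma_k-\mu=\sum_jD_j(\alpha_j-\beta_j)+O(n^{-1}).
$$

By (10) and the last condition in (K), $\tilde S_k^\alpha\gamma_k=\gamma_k+o(n^{-1/2})$. Thus (5) becomes

$$
(I+T^\alpha)\delta=\tilde S^\alpha(\varepsilon-\Delta)+o(n^{-1/2}),
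$$

so $\delta=O_p(\lambda)$. Since $\lambda=o(b_0)$, (14) lets us remove both superscripts at a cost of $o_p(n^{-1/2})$. Solving for $\delta$ gives

$$
y-\hat\mu=(I-H)(\varepsilon-\Delta)+o_p(n^{-1/2}). \tag{15}
$$

We also have $\hat\mu-\mu=O_p(\lambda)$ and $z_k=\gamma_k+\varepsilon+O_p(\lambda)$.

*Step 2: the fitted functions.* Apply (10) to the responses $z_k$. Its last sum is $O_p(\lambda)$ by lemma 2. Hence

$$
\partial_s\hat g_k-g_k'=O_p(b_0+\lambda/b_0),\qquad \hat g_k^{(1)}-g_k'=O_p(b_1+\lambda/b_1),\qquad \partial_s\hat g_k^{(1)}=O_p(1+\lambda/b_1^2).
$$

For the variance function, take $t=\mu$, $t^*=\hat\mu$ and $m=\sigma^2$. Lemma 1 applies with probability tending to one, because $\lambda=o(b)$. Here

$$
e_i=\xi_i+O_p(\lambda)(1+\varepsilon_i^2),\qquad \xi_i=\varepsilon_i^2-\sigma^2(\mu_i).
$$

Replacing $\hat\mu$ by $\mu$ changes each $b^r\partial_s^rw_i$ by $O_p(\lambda/\{N(s)b\})$. By (11) and lemma 2, the last sum in (10) is $O_p(\lambda/b)$. So, before truncation,

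$$
\hat\sigma^2-\sigma^2=O_p(b^2+\lambda/b),\qquad \partial_s\hat\sigma^2=O_p(1+\lambda/b^2).
$$

By (K), the functions $\hat g_k$, $\hat g_k^{(1)}$ and $1/\hat\sigma^2$ have bounds and Lipschitz constants $O_p(1)$. The estimates $\partial_s\hat g_k$, $\hat g_k^{(1)}$ and $\hat\sigma^2$ are uniformly consistent. All the estimates are continuous in $\alpha$ on the event where lemma 1 applies.

Let $\hat A_k$ have rows $\hat g_k^{(1)}(x_i^T\theta_k)x_i^T/\hat\sigma^2(\hat m_{ki})$. Then

$$
\hat A_k-A_k=o_p(1),\qquad \hat m_k-\hat\mu=D_k(\theta_k-\alpha_k)+o_p(n^{-1/2}).
$$

As $U_k=\hat A_k^T(y-\hat m_k)$, combining these with (15) and lemma 3 gives

$$
n^{-1/2}U_k=n^{-1/2}\hat A_k^T(I-H)\varepsilon-\sum_jJ_{kj}\sqrt n(\alpha_j-\beta_j)-\Sigma_k\sqrt n(\theta_k-\alpha_k)+o_p(1).
$$

*Step 3: the estimated weights.* It remains to replace $\hat A_k$ by $A_k$ in the first term. We use two standard facts from van der Vaart & Wellner (1996).

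First, let $\mathcal U\subset\mathbb R^n$ be non-random, contain 0 and have maximum-norm radius at most $r$. Let $\mathcal N(t)$ be its covering number in that norm. Symmetrization and Dudley's inequality (their lemma 2.3.6 and corollary 2.2.8) give

$$
E\sup_{u\in\mathcal U}|n^{-1/2}u^T\varepsilon|\le C\int_0^{2r}\{\log\mathcal N(t)\}^{1/2}\,dt. \tag{16}
$$

Indeed, given $\varepsilon$, the symmetrized process is sub-Gaussian for the metric $(n^{-1}\sum_i\varepsilon_i^2)^{1/2}\|u-u'\|_\infty$. Second, functions on a bounded interval with a common bound and Lipschitz constant have log covering number $O(1/t)$ in the supremum norm (their theorem 2.7.1).

Fix $\zeta>0$ and a coordinate $l$. By step 2, with probability at least $1-\zeta$ for large $n$, column $l$ of $\hat A_k$ lies for all $(\theta,\alpha)$ in the class of vectors with entries

$$
x_{il}\,\varphi(x_i^T\vartheta)\,\chi\Big(\sum_j\varphi_j(x_i^T\vartheta_j)\Big).
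$$

Here $\|\vartheta\|,\|\vartheta_j\|\le2$, and $\varphi,\chi,\varphi_j$ have bounds and Lipschitz constants depending only on $\zeta$. We may take the class to include the corresponding column $A_{k,l}$ of $A_k$. Its log covering number is $O(1/t)$.

Let $\mathcal U$ consist of the vectors $(I-H)^T(v-A_{k,l})$, where $v$ is in this class and within $r$ of $A_{k,l}$. Since $\|H^T\|_\infty$ is bounded, $\mathcal U$ has radius $O(r)$ and log covering number $O(1/t)$. The right side of (16) is therefore $O(\sqrt r)$, uniformly in $n$. Now $\hat A_k-A_k=o_p(1)$, and $r$ and $\zeta$ are arbitrary. Hence $n^{-1/2}(\hat A_k-A_k)^T(I-H)\varepsilon=o_p(1)$, which proves (7).

Finally, $Z_n$ is $n^{-1/2}$ times a sum of the independent $\varepsilon_i$ with bounded non-random coefficients. Its covariance tends to $\Omega$ by lemma 3, and Lyapunov's theorem applies. ∎

*Proof of theorem 2.* Put $\theta=\beta+n^{-1/2}u$ and $\alpha_k=\theta_k/\|\theta_k\|$. Uniformly for bounded $u$,

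$$
\sqrt n(\alpha-\beta)=(I-\Lambda)u+o(1),\qquad \sqrt n(\theta-\alpha)=\Lambda u+o(1).
$$

By (4) and (7), the stacked estimating function satisfies

$$
n^{-1/2}U=Z_n-\Gamma u+o_p(1).
$$

The continuous map $u\mapsto u+\Gamma^{-1}n^{-1/2}U$ thus equals $\Gamma^{-1}Z_n+o_p(1)$. Given $\zeta>0$, there is a ball that it maps into itself with probability at least $1-\zeta$ for large $n$. Brouwer's theorem then gives a root in that ball. Hence a root nearest to $\beta$ exists with probability tending to one and is $\sqrt n$-consistent. Substituting any $\sqrt n$-consistent root into the last display gives (8), and the delta method gives the limit for $f(\tilde\beta_k)$.

For the constrained estimate, step 2 gives $\hat\Sigma_k\xrightarrow{p}\Sigma_k$, so $\hat P_k\xrightarrow{p}P_k$. Since $F_k^T\beta_k=0$,

$$
\tilde\beta_k^*-\beta_k=(I-\hat P_k)^T(\tilde\beta_k-\beta_k).
$$

Slutsky's theorem and the delta method complete the proof. ∎

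*Proof of corollary 1.* Let $\psi=\Gamma^{-1}(a-\Pi a)$, with blocks $\psi_k$. Then $\Xi=E\sigma^2\psi\psi^T$, and $E\psi d^T=I-\Lambda$ by (4). Put $e=L\psi_k-L\Sigma_k^{-1}a_k$. Since $L\beta_k=0$, we have $E\,e\,d_k^T=L-L=0$. As $d_k=\sigma^2a_k$, Pythagoras' theorem gives

$$
L(\Xi_{kk}-\Sigma_k^{-1})L^T=E\,\sigma^2ee^T .
$$

So the excess is non-negative definite, and it vanishes exactly when $e=0$ almost surely.

(a) If $e=0$ and $j\ne k$, then

$$
0=E\,L\psi_kd_j^T=L\Sigma_k^{-1}E\{g_k'g_j'XX^T/\sigma^2\}.
$$

The product $g_k'g_j'$ has one sign and is almost surely non-zero, and $EXX^T$ is positive definite by (A5). The last expectation is therefore nonsingular. This forces $L=0$, a contradiction.

(b) Drop the subscript, and note that $\Pi a=(g'/\sigma^2)E(X\mid\eta)$. Under (9), $\beta^Tv=1$ and $\Sigma\beta=\tau v$, where $\tau=E(g'^2\eta^2/\sigma^2)>0$. Hence $J=\Sigma-\tau vv^T=\Sigma(I-\beta v^T)$, and

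$$
\Sigma^{-1}\Gamma=I+\beta(\beta-v)^T .
$$

This matrix has determinant 1, so $\Gamma$ is nonsingular. Also $L\Sigma^{-1}\Gamma=L$, so $L\Gamma^{-1}=L\Sigma^{-1}$. Therefore $e=-L\Sigma^{-1}\Pi a$, which vanishes because $L\Sigma^{-1}v=L\beta/\tau=0$.

Conversely, suppose $e=0$. Since $\Pi\psi=0$, we get $L\Sigma^{-1}E(X\mid\eta)=0$. If $L$ has rank $p-1$, then $E(X\mid\eta)$ is a multiple of $\Sigma\beta$. The identity $\beta^TE(X\mid\eta)=\eta$ shows that the multiple is $\eta/(\beta^T\Sigma\beta)$, which is (9). ∎
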